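\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Faster discrete spline approximation on bounded domains\\ using duals adapted to the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function on a bounded domain in $\R^d$ can be approximated by fitting $N$ tensor-product B-splines on a bounding box to its values on an oversampled Cartesian grid. For boundaries of dimension $d-1$, Copp\'e and Huybrechs used the AZ algorithm to reduce this least squares problem to one of rank $\cO(N^{(d-1)/d})$, which they solved in $\cO(N^{3(d-1)/d})$ operations. We lower both bounds by adapting the dual sequences to the domain, without changing the spline space or the samples. For $C^2$ boundaries with nowhere vanishing Gaussian curvature, the rank becomes zero and the cost is $\cO(N)$ in every dimension. On such domains the non-zero singular values of the collocation matrix are bounded below independently of $N$. For convex bodies and semi-algebraic Lipschitz domains, the rank is $\cO(N^{(d-2)/d})$ and the cost is linear for $d\le4$. For arbitrary Lipschitz domains the cost is linear for $d\le 3$. These results hold in exact arithmetic, for every fixed degree $p\ge1$ and integer oversampling factor $q\ge2$, with a residual that is optimal up to a constant factor. For $p=1$ and $q=2$, we show that bounded duals cannot improve the exponent $(d-2)/d$, and that linear cost uniformly over Lipschitz domains in a dimension $d\ge5$ would give a subquadratic solver for all sparse systems with coefficients $\pm1$.
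\end{abstract}

\noindent\textbf{Keywords}\, B-spline, discrete least squares, AZ algorithm, generalized inverse, lattice points, nested dissection\\

\noindent\textbf{Mathematics Subject Classification}\, 65D07, 65D15, 65F20, 65F50

\section{Introduction}

A simple way to approximate a function on an irregular domain $\Omega\subset\R^d$ is to take a basis on a surrounding box and fit it to samples in $\Omega$. No mesh is needed. The restricted basis is redundant, however, so the linear system $Ax=b$ may be singular or ill-conditioned. A regularized direct solver gives accurate results~\cite{frames}, at a cost that is cubic in the number $N$ of basis functions.

The AZ algorithm~\cite{az}, which grew out of work on Fourier extension~\cite{MH}, lowers this cost if a matrix $Z$ is known for which $A-AZ^*A$ has small rank. Copp\'e and Huybrechs~\cite{CH} applied it to B-splines, with $Z$ obtained from a dual basis on the box. Their main theorem \cite[\S5.1]{CH} bounds the rank by the number of B-splines that cross the boundary. This number is $\cO(N^{(d-1)/d})$ for a boundary of dimension $d-1$, and the resulting cost is $\cO(N^{3(d-1)/d})$ for $d\ge2$ \cite[\S5.3]{CH}. They also observed nearly linear timings with sparse solvers in 2-D and 3-D, but left a proof open. The same count of boundary functions governs the later versions for wavelets~\cite{wavelets} and radial basis functions~\cite{ZH}. We know of no better published bound for the spline problem.

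In this paper we show that most B-splines on the boundary need not contribute to the rank. A coefficient can be recovered exactly and stably as soon as its B-spline is non-zero at \emph{one} point of a small cube of samples. Only sample points that lie in no such cube cause difficulties, and we call them \emph{thin}. On a convex or semi-algebraic Lipschitz domain, the thin points are as rare as the grid points near a set of codimension two. On a curved boundary they form clusters of bounded size, which can be inverted one at a time. Table~\ref{tab} lists the consequences. We consider the discrete problem only, which is the one used in all computations of~\cite{CH}.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Domain & Rank & Cost & Linear for\\
\hline
Assumption~\ref{ass}, result of \cite{CH} & $N^{(d-1)/d}$ & $N^{3(d-1)/d}$ & --\\
\hline
Assumption~\ref{ass} & $N^{(d-1)/d}$ & $N+N^{3(d-1)^2/d^2}$ & $d=2$\\
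Lipschitz & $N^{(d-1)/d}$ & $N+N^{3(d-2)/d}$ & $d\le3$\\
convex or piecewise monotone & $N^{(d-2)/d}$ & $N+N^{3(d-3)/d}$ & $d\le4$\\
curved or nested & $0$ & $N$ & all $d$\\
\hline
\end{tabular}
\caption{\label{tab}Upper bounds, up to constants, on the rank of $A-AZ^*A$ and on the number of operations, for $d\ge2$. The classes of domains are defined in \S\ref{ss:domains}.}
\end{table}

The closest precedent for our choice of duals is the work of M\"o{\ss}ner and Reif~\cite{MR}. In the setting of $L^p(\Omega)$, they use local dual functionals to select a family of normalized B-splines that is uniformly stable on the domain. We need a discrete counterpart, and we also have to solve for the B-splines that such a selection leaves out. Other methods avoid the difficulty by changing the approximation space. Extended B-splines~\cite{HRW} span a stable subspace, in which local fits converge at the optimal rate on Lipschitz domains~\cite{DPR}. The patchwise Fourier method of~\cite{ZW} has linear online cost in the plane. Our guarantee is of a different kind: for arbitrary data, the residual is compared with that of the best spline in the full space. Small cut cells in the continuous problem are discussed in~\cite{VMAV}.

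We construct the duals in \S\ref{s:duals} and describe the approximation problem in \S\ref{s:scheme}. The matrix $Z$ is defined in \S\ref{s:az}. The main results are Theorem~\ref{thm:rank} on the rank and Theorem~\ref{thm:cost} on the cost, both in \S\ref{s:main}. Two limits to further improvement are given in \S\ref{s:limits}. The geometric lemmas, the operation count and the examples are proved in the appendices.

\section{B-splines and their duals on a block}\label{s:duals}

We fix integers $p\ge1$, $q\ge2$ and $d\ge2$. Let $\beta$ be the centred cardinal B-spline of degree $p$. It is positive on $(-w,w)$ and zero elsewhere, where $w=(p+1)/2$. The sampled tensor-product B-splines are
\[
\phi_k(m)=\prod_{i=1}^d\beta(m_i/q-k_i),\qquad k,m\in\Z^d.
\]
We say that $k$ is \emph{active} on a set of points if $\phi_k$ is non-zero at one of them. A \emph{block} is a product of $d$ sets of $2p+1$ consecutive integers. Distances in $\Z^d$ are measured in the maximum norm.

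The compact duals of \cite[\S2.1]{CH} are centred on their B-spline. The next lemma allows a dual to be placed on any block that the B-spline touches, even if only at a corner. As in~\cite{CH}, existence comes from the Schoenberg--Whitney theorem \cite[Ch.~XIII]{deBoor}: the square collocation matrix of consecutive B-splines at increasing points is invertible if its diagonal has no zeros.

\begin{lemma}\label{lem:dual}
If $k$ is active on a block $J$, there is a real sequence $z_{J,k}$ supported on $J$ such that
\begin{equation}\label{eq:dual}
\sum_{m\in J}z_{J,k}(m)\phi_l(m)=\delta_{k,l},\qquad l\in\Z^d.
\end{equation}
All these sequences can be taken to be translates of a finite list that depends only on $p$, $q$ and $d$.
\end{lemma}

\begin{proof}
Consider one variable first, and let $u_0<\dots<u_{2p}$ be the points $m/q$ with $m\in J$. The active indices are the integers in $(u_0-w,u_{2p}+w)$. This open interval has length $2p/q+p+1\le2p+1$, so the active indices are $k_a=k_0+a$ for $0\le a\le r$, with $r\le 2p$.

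Let $i_a$ be the least $j$ with $u_j>k_a-w$, and put $j_a=\max(a,i_a)\le2p$. If $i_a\ge1$, then $u_{i_a}\le k_a-w+1/q$. In that case $u_{i_a}<k_a+w$ and, if $a<r$, also $i_{a+1}>i_a$. Moreover $u_a=u_0+a/q<k_a+w$. It follows that $j_a$ is strictly increasing and that $|u_{j_a}-k_a|<w$. By the Schoenberg--Whitney theorem, the collocation matrix of the active B-splines on $J$ has full column rank.

In $d$ variables, this matrix is a Kronecker product of univariate ones, so it has a left inverse. We take $z_{J,k}$ to be row $k$ of that inverse. Then \eqref{eq:dual} holds for active $l$, and it is trivial for the others. Finally, there are only $q^d$ blocks modulo translations by $q\Z^d$.
\end{proof}

\section{The approximation scheme}\label{s:scheme}

\subsection{The discrete least squares problem}

Let $\Omega\subset(0,1)^d$ be compact. We use $n$ B-splines in each direction, indexed by $I_N=\{0,\dots,n-1\}^d$ with $N=n^d$, and the sample spacing $h=1/(qn)$. The sample set and the linear system are
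\[
P=\{m\in\Z^d\,|\,hm\in\Omega\},\qquad A(m,k)=\phi_k(m),\qquad b(m)=f(hm),
\]
for $m\in P$ and $k\in I_N$. We take $n$ so large that $\Omega$ has distance at least $(p+1)/n$ from the boundary of the box. The periodisation in~\cite{CH} then has no effect on $\Omega$, and $A$ is the collocation matrix of that paper.

The norm $\|\cdot\|$ is the Euclidean or spectral norm. Constants may depend on $p$, $q$, $d$ and $\Omega$ unless stated otherwise, but never on $N$. We call a matrix indexed by $P\times I_N$ \emph{local} if its entries are bounded by a constant and vanish when $|m/q-k|$ exceeds a constant. A local matrix has bounded norm, and it and its adjoint can be applied in $\cO(N)$ operations. The matrix $A$ is local.

\subsection{Classes of domains}\label{ss:domains}

Let $K$ be the set of indices whose B-spline has grid points both inside and outside $\Omega$ in its support. The complexity result of~\cite{CH} rests on the following condition.

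\begin{assumption}\label{ass}
The number of boundary indices satisfies $\#K=\cO(N^{(d-1)/d})$.
\end{assumption}

We say that a set $\Sigma$ has \emph{dimension at most $s$} if, for all $0<\delta\le R$, its intersection with any ball of radius $R$ can be covered by $C(R/\delta)^s$ balls of radius $\delta$. A cube of $r^d$ grid points then contains $\cO(r^s)$ points within distance $\cO(h)$ of $\Sigma$. A \emph{Lipschitz domain} is the closure of a bounded open set with Lipschitz boundary. Its boundary has dimension at most $d-1$, so it satisfies Assumption~\ref{ass}. A \emph{convex body} is a compact convex set with non-empty interior, and is a Lipschitz domain. We use three further classes.

\paragraph{Piecewise monotone domains.} A Lipschitz domain is \emph{piecewise monotone} if there is a closed set $\Sigma\subset\partial\Omega$ of dimension at most $d-2$ such that $\partial\Omega\setminus\Sigma$ is a $C^1$ hypersurface on which the sign ($+$, $-$ or $0$) of each component $\nu_i$ of the outer normal is locally constant.

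Every semi-algebraic Lipschitz domain is of this type. Indeed, its boundary is $C^1$ outside a closed semi-algebraic set of dimension at most $d-2$. To this set we add $\overline X\setminus X$ for each of the sets $X=\{\pm\nu_i>0\}$. For a semi-algebraic set, $\overline X\setminus X$ has smaller dimension than $X$ \cite[Ch.~2]{BCR}, and a semi-algebraic set of dimension $s$ satisfies the covering bound above \cite[Ch.~5]{YC}.

\paragraph{Curved domains.} A domain is \emph{curved} if it is a finite union of compact sets $\{\rho\le0\}$, where each $\rho\in C^2(\R^d)$ has two properties. First, $\nabla\rho\ne0$ on $\{\rho=0\}$. Second, at each point of $\{\rho=0\}$ where a component of $\nabla\rho$ vanishes, the Hessian of $\rho$ is positive or negative definite on the tangent space.

This includes every compact $C^2$ domain whose boundary has nowhere vanishing Gaussian curvature. On each boundary component, the second fundamental form is definite at the point farthest from the origin, and hence everywhere. Examples are ellipsoids in any orientation, spherical shells and finite unions of balls.

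\paragraph{Nested domains.} A domain is \emph{nested} if it is a union, possibly infinite, of boxes $L_1\times\dots\times L_d$ such that for each $i$ the intervals $L_i$ that occur are totally ordered by inclusion. No smoothness is required. Examples are the standard simplex, $\ell^r$ balls, hyperbolic crosses, and circular cylinders and cones along a coordinate axis, all scaled and translated into the box.

\section{The AZ algorithm with duals adapted to the domain}\label{s:az}

\subsection{The AZ algorithm with regularization}

Algorithm~\ref{alg} is the algorithm of~\cite{az}, with Tikhonov regularization in its first step. The value $\epsilon=0$ is allowed.

\begin{algorithm}[h]
\caption{The AZ algorithm~\cite{az} with regularization}\label{alg}
{\bf Input:} matrices $A$ and $Z$, data $b$, a parameter $0\le\epsilon\le1$\\
{\bf Output:} coefficients $x$
\begin{algorithmic}[1]
\State Find $x_1$ that minimizes $\|(I-AZ^*)(b-Ax_1)\|^2+\epsilon^2\|x_1\|^2$
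\State $x\gets x_1+Z^*(b-Ax_1)$
\end{algorithmic}
\end{algorithm}

The following variant of \cite[Lemmas 2.1 and 2.2]{az} shows that the output obeys, up to a constant, the residual bound of a truncated SVD with threshold $\epsilon$.

\begin{lemma}\label{lem:acc}
With a constant $C$ that depends only on bounds for $\|A\|$ and $\|Z\|$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:acc}
\|b-Ax\|+\epsilon\|x\|\le C\inf_z\big(\|b-Az\|+\epsilon\|z\|\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $W=I-AZ^*$ and $e=b-Az$. We have $b-Ax=W(b-Ax_1)$. Comparing $x_1$ with $z$ in step 1 shows that $\|b-Ax\|$ and $\epsilon\|x_1\|$ are both at most $\|W\|\|e\|+\epsilon\|z\|$. The bound on $\epsilon\|x\|$ follows from $x=x_1+Z^*e+Z^*A(z-x_1)$ and $\epsilon\le1$.
\end{proof}

\subsection{The choice of $Z$}

A point of $P$ is \emph{thin} if it lies in no block contained in $P$. Let $G$ be the set of indices that are active on some block contained in $P$. Let $T$ be the set of the remaining indices that are active on $P$. Within $P$, a B-spline with index in $T$ is non-zero at thin points only. Columns of $A$ outside $G\cup T$ are zero.

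For each $k\in G$ we choose a block $J(k)\subset P$ on which $k$ is active, and we set
\begin{equation}\label{eq:Z}
Z(m,k)=\begin{cases}z_{J(k),k}(m),&k\in G,\\0,&k\notin G.\end{cases}
\end{equation}
There is a bounded number of candidate blocks for each $k$. Hence $G$, $T$ and $Z$ are found from $P$ in $\cO(N)$ operations. By Lemma~\ref{lem:dual}, $Z$ is local with constants that do not depend on $\Omega$.

\section{Rank and complexity for spline extension}\label{s:main}

\subsection{The structure of $A-AZ^*A$}

We first record how thin points are distributed. Both lemmas are proved in Appendix~\ref{app:thin}. An \emph{$R$-chain} is a finite sequence in $\Z^d$ whose consecutive terms are at distance at most $R$.

\begin{lemma}\label{lem:count}
If $\Omega$ is a convex body or is piecewise monotone, every cube of $r^d$ points of $\Z^d$ contains $\cO(r^{d-2})$ thin points.
\end{lemma}

\begin{lemma}\label{lem:chain}
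If $\Omega$ is curved, then for every $R\ge1$ there is a number $D(R)$, independent of $N$, such that every $R$-chain of thin points has diameter at most $D(R)$.
\end{lemma}

We can now state the main theorem. We write $\Pi_S$ for the coordinate projection onto a set $S\subset I_N$.

\begin{theorem}\label{thm:rank}
For every compact $\Omega$, the local matrix $Z$ of \eqref{eq:Z} satisfies
\begin{equation}\label{eq:structure}
A-AZ^*A=A\Pi_T.
\end{equation}
This matrix has rank at most $\#T$, and it has $\cO(\#T)$ non-zero rows, columns and entries. Furthermore:
\begin{enumerate}
\item For every $\Omega$, we have $T\subset K$.
\item If $\Omega$ is a convex body or is piecewise monotone, then $\#T=\cO(N^{(d-2)/d})$.
\item If $\Omega$ is curved or nested, a local matrix $\hat Z$ with
\[
A-A\hat Z^*A=0
\]
can be computed in $\cO(N)$ operations. For nested domains, all constants depend only on $p$, $q$ and $d$.
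\end{enumerate}
\end{theorem}

\begin{proof}
Equation \eqref{eq:dual} gives $Z^*A=\Pi_G$. Since $A=A\Pi_G+A\Pi_T$, this proves \eqref{eq:structure}. The counts follow because each column of $A$ has a bounded number of non-zero entries.

\emph{Proof of statement 1.} The points where $\phi_k\ne0$ form a cube with at least $q(p+1)-1\ge2p+1$ points per side. If they all lie in $P$, then $k\in G$. For $k\in T$, therefore, some of them lie in $P$ and some do not.

\emph{Proof of statement 2.} Each $k\in T$ is active at a thin point within distance $qw$ of $qk$. At most $(p+1)^d$ indices are active at one point. Lemma~\ref{lem:count} thus gives
\begin{equation}\label{eq:localcount}
\#(T\cap Q)=\cO(r^{d-2})\quad\text{for every cube $Q$ of $r^d$ indices.}
\end{equation}
The statement is the case $r=n$.

\emph{Proof of statement 3 for curved domains.} Join two indices in $T$ if their distance is at most $p$, and call the connected components \emph{clusters}. Choosing a thin point for each index, as above, turns a path in a cluster into a $q(2p+1)$-chain. By Lemma~\ref{lem:chain}, the clusters have bounded diameter.

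Let $B=A\Pi_T$. Columns from different clusters have disjoint supports. Up to permutations and zero rows and columns, $B$ is therefore a direct sum with one summand per cluster. After a translation $(m,k)\mapsto(m-ql,k-l)$, each summand is a submatrix of one fixed finite matrix. Only finitely many different summands can occur, as $N$ ranges over all values. Hence the pseudoinverse $B^\dagger$ has a local adjoint and can be computed in $\cO(N)$ operations. The same then holds for
\[
\hat Z^*=Z^*+B^\dagger(I-AZ^*).
\]
The rows of $B^\dagger$ outside $T$ vanish, so $AB^\dagger=BB^\dagger$. We conclude that
\[
A\hat Z^*A=A\Pi_G+BB^\dagger B=A\Pi_G+B=A.
\]

\emph{Proof of statement 3 for nested domains.} We use the triangularity argument familiar from polynomial interpolation on lower sets~\cite{DF}. Fix a direction $i$, and let $P_a\subset\Z^{d-1}$ be the cross-section of $P$ at $m_i=a$. Of any two numbers $ha'$ and $ha''$, one has the property that every interval $L_i$ containing it also contains the other, and hence all numbers in between. So the cross-sections are totally ordered by inclusion, and $\#P_a\ge\min(\#P_{a'},\#P_{a''})$ for $a'<a<a''$.

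We list $0,\dots,qn-1$ as $a_1,a_2,\dots$ by starting at a largest cross-section and repeatedly adding the neighbouring integer with the larger cross-section. Every initial segment of the list consists of consecutive integers, and $P_{a_1}\supset P_{a_2}\supset\cdots$. Thus, replacing a coordinate of a point of $P$ by an earlier integer in the list gives another point of $P$.

Let $A_1$ be the univariate collocation matrix on $0,\dots,qn-1$, with one column for each active $k\in\Z$. We construct a left inverse $X_i$ of $A_1$ row by row.
\begin{itemize}
\item Among rows $a_1,\dots,a_{2p+1}$ of $A_1$, keep those that are not combinations of earlier rows. By Lemma~\ref{lem:dual} in one variable, they form an invertible matrix on the columns active there. Its inverse, padded with zeros, gives the rows of $X_i$ for these indices.
\item Every other index $k$ first becomes active at some $a_j$ with $j>2p+1$. We take $z_{J,k}$ as row $k$, where $J$ is the block in $\{a_1,\dots,a_j\}$ that contains the end point $a_j$.
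\end{itemize}
Row $a_j$ of $A_1X_i$ is supported in $\{a_1,\dots,a_j\}$. For $j\le2p+1$, this holds because it lists the coefficients of row $a_j$ of $A_1$ in terms of the kept rows. For larger $j$, it is a combination of rows of $X_i$ that all have such support. The rows of $X_i$ come from a finite list, up to translation.

Let $\mathbf A=A_1\otimes\dots\otimes A_1$ and $\mathbf X=X_1\otimes\dots\otimes X_d$, and let $E$ be the restriction to $P$. By the above, the rows of $\mathbf{AX}$ indexed by $P$ are supported in $P$. This means that $E\mathbf{AX}E^*E=E\mathbf{AX}$, and so
\[
(E\mathbf A)(\mathbf XE^*)(E\mathbf A)=E\mathbf{AXA}=E\mathbf A.
\]
The matrix $E\mathbf A$ is $A$ with additional zero columns. We obtain $\hat Z^*$ by deleting the corresponding rows of $\mathbf XE^*$. It is local, and every step above takes $\cO(N)$ operations.
\end{proof}

Statement 1 shows that the rank bound is never larger than that of~\cite{CH}. Statement 3 has a consequence for $A$ itself. Although $A$ may have a large null space, none of its non-zero singular values tends to zero.

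\begin{corollary}\label{cor:gap}
If $\Omega$ is curved or nested, the non-zero singular values of $A$ lie in an interval $[c,C]$ with $c>0$ independent of $N$. The minimum norm least squares solution $A^\dagger b$ can be computed to relative accuracy $\delta\le1/2$ in $\cO(N\log(1/\delta))$ operations.
\end{corollary}

\begin{proof}
Let $Z$ be any matrix. If $(A-AZ^*A)y=0$, then $y-Z^*Ay\in\ker A$. If also $y\perp\ker A$, this gives $\|y\|^2=\langle y,Z^*Ay\rangle$. Thus
\begin{equation}\label{eq:lower}
y\perp\ker A,\quad (A-AZ^*A)y=0\quad\Longrightarrow\quad\|y\|\le\|Z\|\,\|Ay\|.
\end{equation}
Taking $Z=\hat Z$ proves the first claim. Conjugate gradients for $A^*Ax=A^*b$, started at zero, stay in $(\ker A)^\perp$, where the condition number is bounded. This proves the second claim.
\end{proof}

\subsection{The cost of the algorithm}

Let $A_T$ consist of the columns of $A$ in $T$. By \eqref{eq:structure}, step 1 of Algorithm~\ref{alg} is solved by a vector supported in $T$ whose entries $y$ satisfy
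\begin{equation}\label{eq:normal}
(A_T^*A_T+\epsilon^2I)\,y=A_T^*(I-AZ^*)b.
\end{equation}
This system is consistent, and it couples only indices at distance at most $p$. We solve it by nested dissection~\cite{George,LRT}. The exponent in the next lemma corresponds to the known size of separators for point sets of dimension $s$~\cite{SS}. Appendix~\ref{app:nd} gives a direct proof that includes singular matrices and the cost of finding the ordering.

\begin{lemma}\label{lem:nd}
Let $s\ge2$ and $\mu\ge1$. Suppose that $T\subset I_N$ has at most $\mu$ elements, and at most $C_0r^s$ elements in each cube of $r^d$ indices. Let $F$ be a positive semidefinite matrix indexed by $T$, with $F(k,l)=0$ whenever $k$ and $l$ are at distance greater than $p$. Then a consistent system with matrix $F$ can be solved in $\cO(N+\mu^{3(s-1)/s})$ operations. The constant depends only on $C_0$, $s$, $p$ and $d$.
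\end{lemma}

\begin{theorem}\label{thm:cost}
For all data $b$ and all $0\le\epsilon\le1$, one can compute a vector $x$ that satisfies \eqref{eq:acc}, with $C$ depending only on $p$, $q$ and $d$. In exact arithmetic, and uniformly in $\epsilon$, the number of operations is
\begin{enumerate}
\item $\cO(N+N^{3(d-1)^2/d^2})$ under Assumption~\ref{ass};
\item $\cO(N+N^{3(d-2)/d})$ if $\Omega$ is a Lipschitz domain, which is $\cO(N)$ for $d\le3$;
\item $\cO(N+N^{3(d-3)/d})$ if $\Omega$ is a convex body or is piecewise monotone, which is $\cO(N)$ for $d\le4$;
\item $\cO(N)$, for every $d$, if $\Omega$ is curved or nested.
\end{enumerate}
\end{theorem}

\begin{proof}
For a nested domain we run Algorithm~\ref{alg} with $\hat Z$. Then $x_1=0$ solves step 1, and $x=\hat Z^*b$. In all other cases we use the matrix \eqref{eq:Z}. Lemma~\ref{lem:acc} gives the accuracy, and everything except the solution of \eqref{eq:normal} takes $\cO(N)$ operations.

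For statement 1, we apply Lemma~\ref{lem:nd} with $s=d$ and $\mu=\cO(n^{d-1})$, using $T\subset K$.

For statement 2, note that $k/n$ is within $\cO(h)$ of $\partial\Omega$ for each $k\in K$. If $d\ge3$, the lemma therefore applies with $s=d-1$ and $\mu=\cO(n^{d-1})$. The case $d=2$ is covered by statement 1.

For statement 3 with $d\ge4$, we use \eqref{eq:localcount} and take $s=d-2$ and $\mu=\cO(n^{d-2})$. The cases $d\le3$ are covered by statement 2.

For a curved domain, \eqref{eq:normal} splits into one system of bounded size per cluster. This completes statement 4.
\end{proof}

\begin{remark}
In exact arithmetic, conjugate gradients solve \eqref{eq:normal} in $\cO((\#T)^2)$ operations. This gives the alternative bounds $\cO(N^{2(d-1)/d})$ in statements 1 and 2, and $\cO(N+N^{2(d-2)/d})$ in statement 3. They are smaller in high dimensions, but they rely on finite termination, which is lost under rounding.
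\end{remark}

\section{Limits to further improvement}\label{s:limits}

The two results of this section are proved in Appendix~\ref{app:limits}. The first shows that the exponent in statement 2 of Theorem~\ref{thm:rank} is optimal among all bounded matrices $Z$, whether sparse or not. In particular, statement 3 does not extend to all convex polytopes.

\begin{proposition}\label{prop:rank}
Let $p=1$, $q=2$, $d\ge3$ and
\[
\Omega=\left\{t\in[\tfrac18,\tfrac78]^d\,\middle|\,t_3+|t_2-t_1-\tfrac12|\le\tfrac12\right\}.
\]
For every $\kappa>0$ there is a $c>0$ such that, for all large odd $n$, every matrix $Z$ with $\|Z\|\le\kappa$ satisfies $\rank(A-AZ^*A)\ge cN^{(d-2)/d}$.
\end{proposition}

The second result shows that a Lipschitz boundary can encode an arbitrary sparse system with coefficients $\pm1$. Reductions of this kind are known for other structured problems~\cite{KZ,Aug}.

\begin{proposition}\label{prop:hard}
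Let $p=1$, $q=2$ and $d\ge4$. Consider a consistent linear system with $\mu$ non-zero coefficients, all equal to $\pm1$, and no zero rows or columns. In $\cO(N)$ operations, with $N=\cO(\mu^{d/(d-2)})$, one can construct a consistent spline problem $Ax=b$ such that a solution of the given system can be read off from any solution $x$. The domain is a fixed box whose top face is replaced by the graph of a $1$-Lipschitz function, which depends on the system.
\end{proposition}

Statement 2 of Theorem~\ref{thm:cost} holds uniformly over these domains, because its constant depends on $\Omega$ only through the covering bound for $\partial\Omega$. Suppose that \eqref{eq:acc} with $\epsilon=0$ could be achieved in $\cO(N)$ operations with the same uniformity, for some $d\ge5$. Then all the systems above could be solved in $\cO(\mu^{5/3})$ operations. We are not aware of a general bound below the $\cO(\mu^2)$ of exact conjugate gradients; see~\cite{Kelner} for a recent discussion.

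\section{Concluding remarks}

The small non-zero singular values in discrete spline extension are caused by thin sample points, and these can be far fewer than the B-splines that cross the boundary. Placing the duals inside the domain reduces the problem to the thin points. This gives linear cost on all Lipschitz domains in 2-D and 3-D, where the earlier bounds were $\cO(N^{3/2})$ and $\cO(N^2)$, and on curved and nested domains in every dimension.

We have not obtained linear cost for all Lipschitz domains when $d\ge4$, nor for all convex bodies when $d\ge5$. Proposition~\ref{prop:hard} is an obstacle to a uniform result of the first kind for $d\ge5$, and it says nothing about the second. Our operation counts concern Algorithm~\ref{alg}, and do not cover the general purpose sparse QR solver timed in~\cite{CH}. We have neither analysed rounding errors nor carried out experiments. The constants may grow quickly with $p$ and $d$, and the cluster size for curved domains comes from a compactness argument. The algorithm does not need to know that size, but explicit bounds would be useful.

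\appendix

\section{The geometry of thin points}\label{app:thin}

For signs $\sigma\in\{\pm1\}^d$ and $j\in\{0,\dots,2p\}^d$, we write $\sigma j$ for the componentwise product. For fixed $\sigma$, the points $m+\sigma j$ form a block with corner $m$. If $m$ is thin and $t=hm$, then for every $\sigma$ there is a $j\ne0$ with $t+h\sigma j\notin\Omega$.

\subsection{Counting thin points}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We may assume that $h$ is small, since finitely many values of $n$ only affect the constant.

\emph{Convex bodies.} Let $t=hm\in\Omega$. Suppose that all $d$ axis-parallel chords of $\Omega$ through $t$ have length at least $4pdh$. Then there are signs with $t+2pdh\,\sigma_ie_i\in\Omega$ for each $i$. Every point $t+h\sigma j$ is a convex combination of these points and $t$, so $m$ is not thin. A thin point thus lies on a chord shorter than $4pdh$ in some direction $i$.

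Let $\Omega'\subset\R^{d-1}$ be the projection of $\Omega$ along $e_i$, and let $\ell(y)$ be the length of the chord over $y\in\Omega'$. The function $\ell$ is concave and non-negative. Fix $y_0$ with $\ell(y_0)>0$. Concavity on the ray from $y_0$ through $y$ gives
\[
\ell(y)\ge\ell(y_0)\,\frac{\dist(y,\partial\Omega')}{\operatorname{diam}\Omega'}.
\]
Short chords therefore project to within $\cO(h)$ of $\partial\Omega'$, which has dimension at most $d-2$. A cube of $r^d$ grid points meets $\cO(r^{d-2})$ grid lines with a short chord, and each such chord has at most $4pd$ sample points.

\emph{Piecewise monotone domains.} It suffices to show that $t=hm$ is within $\cO(h)$ of $\Sigma$ when $m$ is thin. Let $U$ be the open ball with centre $t$ and radius $(2p\sqrt d+1)h$. It meets $\partial\Omega$, since $m$ is thin. In a Lipschitz chart we see that $U\cap\partial\Omega$ lies in a connected set $\Gamma\subset\partial\Omega$ of diameter $\cO(h)$, namely the graph over the projection of $U$.

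Suppose that $\Gamma$ does not meet $\Sigma$. Then there are signs with $\sigma_i\nu_i\le0$ on $\Gamma$ for all $i$. Let $v=h\sigma j$, and let $\chi$ be the indicator function of $\Omega$. By the Gauss--Green formula, the distribution $v\cdot\nabla\chi=-(v\cdot\nu)\,dS$ is non-negative in $U$. Since $U$ is convex, $\chi(y+v)\ge\chi(y)$ for almost every $y$ near $t$. Each neighbourhood of $t$ meets $\Omega$ in positive measure, and $\Omega$ is closed, so $t+v\in\Omega$. This holds for all $j$, which is impossible for a thin point. Hence $\Gamma$ meets $\Sigma$.
\end{proof}

\subsection{Chains of thin points}

Lattice points on or near a large sphere are known to split into separated clusters; see \cite{Bourgain} and \cite[\S2]{BR}. The proof below uses the same mechanism, the definiteness of a quadratic form on the span of a chain. It applies here because thin points lie within $\cO(h^2)$ of the boundary.

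\begin{proof}[Proof of Lemma~\ref{lem:chain}]
First let $\Omega=\{\rho\le0\}$ consist of one piece. Let $m$ be thin and $t=hm$. Choose signs with $\sigma_i\partial_i\rho(t)\le0$. For some $j\ne0$, Taylor's theorem gives
\[
0<\rho(t+h\sigma j)\le\rho(t)-h\sum_{i=1}^dj_i|\partial_i\rho(t)|+C_1h^2.
\]
Since $\rho(t)\le0$, it follows that
\begin{equation}\label{eq:shallow}
-C_1h^2\le\rho(t)\le0,\qquad\min_i|\partial_i\rho(t)|\le C_1h.
\end{equation}

Suppose that there is a sequence of $R$-chains of thin points, indexed by $\alpha$, whose diameters tend to infinity. The corresponding spacings $h_\alpha$ tend to zero. Let $m_\alpha$ be the first point of chain $\alpha$, put $t_\alpha=h_\alpha m_\alpha$, and let $Y_\alpha$ be the chain translated by $-m_\alpha$. We pass to a subsequence such that $t_\alpha\to t_*$ and such that each $y\in\Z^d$ is either eventually inside or eventually outside $Y_\alpha$. Let $Y$ be the set of points of the first kind. For every integer $a\ge0$, the chains $Y_\alpha$ eventually meet the finite shell $aR<|y|_\infty\le(a+1)R$. So $Y$ meets every such shell and is unbounded.

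By \eqref{eq:shallow}, $t_*$ is a boundary point at which a component of $\nabla\rho$ vanishes. The Hessian $H=\nabla^2\rho(t_*)$ is therefore definite on the tangent space. Put $g_\alpha=\nabla\rho(t_\alpha)/h_\alpha$. For each fixed $y\in Y$, as $\alpha\to\infty$,
\begin{equation}\label{eq:taylor}
\frac{\rho(t_\alpha+h_\alpha y)-\rho(t_\alpha)}{h_\alpha^2}=g_\alpha\cdot y+\tfrac12y^THy+o(1).
\end{equation}
By \eqref{eq:shallow}, the left-hand side eventually lies in $[-C_1,C_1]$. Thus $g_\alpha\cdot y$ is bounded in $\alpha$ for each $y\in Y$.

Let $V$ be the linear span of $Y$. Using a basis of $V$ taken from $Y$, we see that the orthogonal projections of $g_\alpha$ onto $V$ are bounded. Along a further subsequence they converge to a vector $g$. Moreover, $\nabla\rho(t_*)\cdot y=\lim h_\alpha g_\alpha\cdot y=0$ for $y\in V$. So $V$ lies in the tangent space, and $H$ is definite on $V$. Passing to the limit in \eqref{eq:taylor} gives
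\[
\left|g\cdot y+\tfrac12y^THy\right|\le C_1\qquad\text{for all }y\in Y.
\]
This forces $Y$ to be bounded, which is a contradiction.

Now let $\Omega$ be a finite union. A thin point of $\Omega$ is thin for each piece that contains it. It is therefore enough to show that if two sets $S_1,S_2\subset\Z^d$ admit chain bounds $D_1$ and $D_2$, then so does their union. In an $R$-chain in $S_1\cup S_2$, each run of consecutive terms in $S_1$ has diameter at most $D_1(R)$. Deleting these runs leaves a $(D_1(R)+2R)$-chain in $S_2$, possibly empty. The original chain thus has diameter at most $D_2(D_1(R)+2R)+2D_1(R)+2R$.
\end{proof}

\section{Nested dissection on a set of low dimension}\label{app:nd}

\begin{proof}[Proof of Lemma~\ref{lem:nd}]
\emph{The ordering.} We split the box $I_N$ recursively. Let $r(Q)$ be the number of lattice points on the longest side of a box $Q$. If $r(Q)<8p$, we stop and put $S_Q=T\cap Q$. Otherwise we consider slabs of $p$ consecutive layers, perpendicular to a longest side, that leave at least $r(Q)/4$ layers on either side. There are at least $r(Q)/(8p)$ disjoint such slabs. We remove one with the fewest points of $T$, call this set of points $S_Q$, and continue with the two remaining boxes. In both cases,
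\begin{equation}\label{eq:sep}
\#S_Q\le 8p\,\#(T\cap Q)/r(Q).
\end{equation}

The \emph{size} of $Q$ is the power of two $r$ with $r\le r(Q)<2r$. By induction, all sides of $Q$ are at least $r(Q)/4$. Within $d$ generations, $r(Q)$ drops to at most three quarters of its value. Hence each index lies in $\cO(1)$ boxes of a given size. Comparing volumes, it is also within distance $p$ of only $\cO(1)$ boxes of that size. Now \eqref{eq:sep} gives
\begin{equation}\label{eq:sizes}
\sum_{Q\text{ of size }r}\#S_Q\le C\frac\mu r,\qquad\max_{Q\text{ of size }r}\#S_Q\le C\tau(r),\qquad\tau(r)=\min\left(r^{s-1},\frac\mu r\right).
\end{equation}
Choosing a slab takes $\cO(r(Q)+\#(T\cap Q))$ operations, and there are $\cO(N/r^d)$ boxes of size $r$. The total is $\cO(N+\mu\log n)=\cO(N+\mu^{3/2})$, which is within the claimed bound.

\emph{The elimination.} We use symmetric Gaussian elimination, and treat $S_Q$ after both sub-boxes of $Q$. All Schur complements are positive semidefinite, so a zero pivot has a zero row and column. By consistency its right-hand side is zero too, and we set that unknown to zero.

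Let $f_Q$ be the number of indices within distance $p$ of $Q$ that belong to $S_{Q'}$, where $Q'$ is $Q$ or an ancestor of $Q$. Indices on opposite sides of a slab are not coupled. The only indices outside $Q$ that are coupled to $T\cap Q$ therefore lie in the slabs of its ancestors, within distance $p$ of $Q$, and they are eliminated later. It follows that each pivot row in $S_Q$ has at most $f_Q$ non-zero entries. Elimination and back substitution cost $\cO(\sum_Q\#S_Q\,f_Q^2)$.

Fix a size $r$. For $Q$ of size $r$, write $f_Q=\sum_{R\ge r}f_{Q,R}$, where $f_{Q,R}$ counts the contribution of the boxes $Q'$ of size $R$. By \eqref{eq:sizes} and the bounded overlap, $f_{Q,R}\le C\tau(R)$ and $\sum_Qf_{Q,R}\le C\mu/R$. Put $r_0=\mu^{1/s}$. Since $s\ge2$,
\[
\sum_{Q\text{ of size }r}f_{Q,R}^2\le C\tau(R)\frac\mu R\le Cr_0^{2s-2}\min\left(1,\frac{r_0^2}{R^2}\right).
\]
The triangle inequality in $\ell^2$, applied to the sum over $R$, gives
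\[
\sum_{Q\text{ of size }r}f_Q^2\le Cr_0^{2s-2}\left(1+\log_+\frac{r_0}r\right)^2.
\]
Finally, $\tau(r)\le r_0^{s-1}\min(r/r_0,r_0/r)$. Summing over powers of two, the cost is at most
\[
Cr_0^{3s-3}\sum_r\min\left(\frac r{r_0},\frac{r_0}r\right)\left(1+\log_+\frac{r_0}r\right)^2=\cO\left(\mu^{3(s-1)/s}\right).\qedhere
\]
\end{proof}

\section{Examples with piecewise linear splines}\label{app:limits}

In this appendix $p=1$ and $q=2$, and we use the coordinates $u=nt$. The sample points lie in $\frac12\Z^d$. Each is the centre of a vertex, edge or higher-dimensional face of the integer grid. The value of a spline there is the mean of its coefficients over the vertices of that face.

\subsection{A lower bound on the rank}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
The points $k\in\Z^2$ with $|k_2-k_1-n/2|=1/2$ form a staircase path. Let $\gamma_1,\dots,\gamma_\ell$ be its consecutive vertices in $[n/8,7n/8]^2$, so that $\ell=n/2+\cO(1)$. Let $k'$ range over the integer points of $[n/8,7n/8]^{d-3}$. For a coefficient vector $y$, write $y_{j,k'}$ for its entry with index $(\gamma_j,\frac{n+1}2,k')$.

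The points $(\gamma_j,\frac{n-1}2,k')$ and $(\frac{\gamma_j+\gamma_{j+1}}2,\frac n2,k')$ are sample points, the latter for $1\le j<\ell$. A vector $z\in\ker A$ vanishes at the indices of the first kind. The samples of the second kind then give $z_{j,k'}+z_{j+1,k'}=0$. So $(-1)^jz_{j,k'}$ does not depend on $j$.

Let $0<\delta<1/2$. Let $Y$ be the space of vectors whose only non-zero entries are $y_{j,k'}=(-1)^jv_{j,k'}$, where for each $k'$ the sequence $v_{j,k'}$ is a combination of
\[
\sin\frac{2\pi aj}{\ell+1},\qquad a=1,\dots,\lfloor\delta\ell\rfloor.
\]
These sequences have sum zero, so $Y\perp\ker A$. For large $n$ we have $\dim Y\ge c_1\delta n^{d-2}$.

For $y\in Y$, the vector $Ay$ vanishes at all samples with $u_3\le(n-1)/2$. The remaining samples lie on the ridge $u_3=u_2-u_1=n/2$, above midpoints of edges of the staircase. At such a point, $Ay$ is a quarter of the mean of $y_{j,k'}+y_{j+1,k'}$ over the neighbouring $k'$. The sines vanish at $j=0$ and $j=\ell+1$, and they are orthogonal eigenvectors of the Dirichlet second difference matrix with eigenvalues at most $(2\pi\delta)^2$. Hence
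\[
\|Ay\|^2\le C\sum_{k'}\sum_{j=0}^{\ell}|v_{j+1,k'}-v_{j,k'}|^2\le C(2\pi\delta)^2\|y\|^2.
\]
Choose $\delta$ so small that $\|Ay\|\le\|y\|/(2\kappa)$ on $Y$. By \eqref{eq:lower}, the matrix $A-AZ^*A$ is injective on $Y$.
\end{proof}

\subsection{Encoding a sparse system in the boundary}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
\emph{The available equations.} Let $n\ge8$ be a multiple of $4$, let $L=[n/4,3n/4]^{d-1}$, and let $U\subset L\cap\frac12\Z^{d-1}$. Define the domain by
\[
u'\in L,\qquad \tfrac n4\le u_d\le\tfrac n2+\max\left(0,\tfrac12-\dist(u',U)\right),
\]
where $u=(u',u_d)$. The samples above height $n/2$ are exactly $U\times\{\frac{n+1}2\}$. We put $b=0$ at all other samples. This says precisely that the coefficients with index in $L\times[n/4,n/2]$ vanish. Write $y_k=(-1)^{k_1+\dots+k_{d-1}}x_{(k,n/2+1)}$ for the next layer. By including in $U$ a vertex, the midpoint of an edge, or the centre of a unit square, and choosing $b$ there, we can impose any collection of equations of the forms
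\[
y_k=c,\qquad y_k=y_{k+e_i},\qquad y_k+y_{k+e_1+e_2}=y_{k+e_1}+y_{k+e_2}.
\]

\emph{The layout.} We introduce one variable fixed at zero, and one variable for each partial sum in each given equation. The system then consists of $\cO(\mu)$ equations of the forms $\xi=c$ and $\xi_1+\xi_2=\xi_3+\xi_4$. View $\Z^{d-1}$ as $\Z^{d-2}\times\Z$, and call the last coordinate time. In $\Z^{d-2}$ take a cubic array of $a^{d-2}$ adjacent cells, each a translate of $\{0,1\}^{d-2}$, with $a=\cO(\mu^{1/(d-2)})$. At even times we equate all unknowns within each cell by edge equations, so that the cell carries a single value.

At time zero, each occurrence of a variable receives its own cell. The four occurrences in a four-term equation receive four cells that surround a unit square, with $\xi_1$ opposite $\xi_2$. All equations can then be imposed at time zero. It remains to equate the different occurrences of each variable.

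\emph{The routing.} A straight path of two edges copies the value of a cell from time $\tau$ to time $\tau+2$. Two adjacent cells are joined by $2^{d-3}\ge2$ disjoint edges. For such an edge $\{v,v'\}$, the path
\[
(v,\tau),\ (v,\tau+1),\ (v',\tau+1),\ (v',\tau+2)
\]
moves a value from one cell to the other. A second edge moves the other value back along a disjoint path. Two time steps thus realize any round of disjoint swaps of adjacent cells.

Every permutation of a cubic array of side $a$, in a fixed dimension, is a product of $\cO(a)$ such rounds~\cite{ACG}. The construction there uses odd--even transposition sorting along lines and edge colourings of bipartite multigraphs. The latter take $\cO(\mu\log\mu)$ operations~\cite{Alon}, so the rounds are found in $\cO(a^{d-1})$ operations. We choose a permutation that makes the occurrences of each variable consecutive along a Hamiltonian path of the array. At the final time we equate them by edge equations.

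The whole construction fits in a cube of side $\cO(a)$, so it can be translated into $L$ with $n$ proportional to $a$. Every solution of the given system extends to a solution of $Ax=b$. Conversely, the values at time zero in any solution of $Ax=b$ solve the given system.
\end{proof}

\end{document}
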